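\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{ax}{Ax's theorem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\re}{Re}

\title{Parameter Count as the Threshold for a Benign Landscape:\\
Deep Holomorphic Networks of Width $O(\sqrt n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real networks with tanh or sigmoid activations can have spurious local minima
however wide they are. Liu showed that complex weights remove such minima from
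shallow quadratic networks, and conjectured the same for deep networks and for
tanh and sigmoid. How large must a deep network be for this to happen? We show
that a constant number of weights per training sample in each hidden layer is
enough. Consider a complex network of any depth, with input dimension $m_0$,
hidden widths $m_1,\dots,m_L\ge2$, and an activation that is a rational
function of an exponential, such as tanh, the sigmoid or the sine. If
$m_l(m_{l-1}-1)>8n$ for every $l$, then for almost every set of $n$ inputs,
all labels, and every differentiable convex loss, every local minimum is
global. No point of parameter space is excluded. For inputs of dimension above
$\sqrt{2n}$, width $\sqrt{8n}+2$ therefore suffices at every depth. The
parameter count is optimal up to a constant at fixed depth: on generic real
inputs, every architecture with fewer than $n$ parameters has spurious local
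minima for some labels. For tanh and sigmoid networks with one hidden layer
and $d$ inputs, we place the transition between widths $(n-1)/(d+2)$ and
$n/d$. The proof treats the network as an algebraic expression in characters,
and uses their algebraic independence to show that holding the predictions
fixed cannot force a hidden layer to degenerate.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Two notions of size sit uneasily together in the theory of neural networks.
Fitting $n$ labels means solving $n$ equations, so about $n$ parameters ought
to be enough, and a deep network has that many at width $\sqrt n$. The
theorems that describe the whole loss landscape typically ask for much more: a
layer with one neuron for every sample. Even at that size they stop short of
the statement one would like, that every local minimum is global. They have
to, because the statement is false. Ding, Li and Sun \cite{ding} constructed
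spurious local minima for real tanh and sigmoid networks of arbitrary depth
and arbitrarily large width, on generic inputs.

Their construction uses the ordering of the real numbers, and there is reason
to expect complex weights to behave better. Liu \cite{liu} proved that a
complex network with one hidden layer, a quadratic activation, and at least as
many neurons as input coordinates has no spurious local minima. The same paper
conjectures that the conclusion extends to deeper complex networks and to
analytic activations such as tanh and the sigmoid. The conjecture does not
specify a width, and much of its interest depends on that number. Its
strongest reasonable form says that the landscape becomes benign at the scale
of the parameter count, when every layer may still be far narrower than the
training set. This is the form we prove.

One motivation is the holomorphic model of grokking of Kam, Cadet, Bessafi
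and Cadet \cite{kam}. They expand a complex network with activation $z^q$ in
characters of a finite group, and use the independence of those characters to
obtain dimension and rank bounds that hold for every choice of weights. In
their experiments this algebra almost always decides the outcome of training.
A bound valid for every choice of weights is also what a landscape theorem
needs, since a local minimum may sit at a highly degenerate point. Characters
appear here too, because tanh and the sigmoid are themselves rational
functions of a character, $z\mapsto e^{\lambda z}$, of the additive group
$\C$. Every neuron produces its own character on every sample. Linear
independence is no longer enough to separate these, and its role is taken by
algebraic independence, which Ax's theorem \cite{ax} supplies.

The main result, Theorem~\ref{thm:main}, says that every local minimum is
global once each weight matrix feeding a hidden layer has about $8n$ entries.
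The constant does not depend on the depth. The inputs need only satisfy an
explicit condition that holds almost surely, and the labels are arbitrary. The
theorem covers points with dead neurons, duplicated neurons, singular weight
matrices, and hidden layers that have merged different samples. For $60{,}000$
generic inputs in dimension $784$, it applies to networks of width $694$.

The proof moves from a local minimum to nearby parameters that make the same
predictions. Over $\C$, holding $n$ predictions fixed removes at most $n$
dimensions, so there is room to move. A count of transcendence degrees shows
that these $n$ constraints can tie down only a limited number of neurons in a
layer. The remaining neurons can be used to make the features of that layer
non-degenerate, after which they serve as inputs for the next layer. At the
top of the network, the gradient with respect to the output weights is then
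nonzero unless the predictions were already optimal.

Section~\ref{sec:threshold} shows that this scale is the right one. Under the
same hypothesis every label vector can be fitted exactly, whereas networks
with fewer than $n$ parameters have spurious local minima. Liu's conjecture is
therefore false if the width is tied only to the input dimension, as it is in
the quadratic case, and true with $O(n)$ parameters per layer.

\section{Setup}
\label{sec:setup}

Fix $\lambda\in\C\setminus\{0\}$ and a nonconstant rational function $R$, and
put
\[
  \chi(z)=e^{\lambda z},\qquad \sigma(z)=R(\chi(z)).
\]
We call $\chi(z)$ the \emph{character} of $z$. The class includes tanh, the
sigmoid, the sine and the exponential. Every derivative of $\sigma$ is again a
rational function of $\chi$. The first derivative is nonconstant, because
$\sigma$ is periodic and nonconstant. The network computes
\begin{equation}
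\label{eq:net}
  h^0=x,\qquad h^l=\sigma(W_lh^{l-1}+b_l)\quad(1\le l\le L),\qquad
  \hat y=v\cdot h^L+c,
\end{equation}
where $W_l\in\C^{m_l\times m_{l-1}}$, $m_0=d$, and all parameters are complex.
The dot denotes the bilinear product, without conjugation.

\paragraph{Data and loss.}
The inputs $x_1,\dots,x_n$, real or complex, are the columns of a matrix $X$.
Let $\Theta$ be the open set of parameters at which no pre-activation on these
inputs is a pole of $\sigma$. We write $H_l\in\C^{m_l\times n}$ for the
features of layer $l$, with $H_0=X$, and $F:\Theta\to\C^n$ for the vector of
predictions. The training loss is $\ell(F(\theta))$, where $\ell:\C^n\to\R$ is
convex and differentiable in the real sense. The main example is
$\ell(\hat y)=\|\hat y-y\|^2$. A local minimum is \emph{spurious} if it is not
global.

The differential of $\ell$ at $F(\theta)$ has the form
$\Delta\mapsto\re(\nu\cdot\Delta)$ for a unique $\nu\in\C^n$, the
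\emph{residual}. If $\nu=0$, then $F(\theta)$ minimises $\ell$ on $\C^n$.
Stationarity with respect to $v$ reads
\begin{equation}
\label{eq:stationary}
  H_L\nu=0.
\end{equation}
If $\theta$ is a local minimum, then every sufficiently close $\theta'$ with
$F(\theta')=F(\theta)$ is also a local minimum, with the same residual.

\paragraph{Free matrices.}
A matrix $X\in\C^{D\times n}$ is \emph{$k$-free} if $XQ$ has rank $s$ for every
$s\le k$ and every $Q\in\Q^{n\times s}$ of rank $s$. In that case every set of
at most $k$ columns of $X$ is linearly independent, and
\begin{equation}
\label{eq:free}
  \dim_\C\operatorname{span}_\C(XS)\ \ge\ \min(\dim_\Q S,\,k)
  \qquad\text{for every subspace }S\subseteq\Q^n .
\end{equation}

\begin{lemma}[Random inputs are free]
\label{lem:random}
Let $x_1,\dots,x_n$ be independent random vectors in $\R^d$ or $\C^d$, each
giving probability zero to every affine hyperplane. Then $X$ is almost surely
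$d$-free.
\end{lemma}

\begin{proof}
Fix $Q$ of rank $s\le d$. By the Cauchy--Binet formula, the top $s\times s$
minor of $XQ$ is a nonzero polynomial with rational coefficients that is
affine in each column $x_i$. Such a polynomial is almost surely nonzero, by
induction on $n$: its coefficients as an affine function of $x_n$ are almost
surely not all zero, and $x_n$ almost surely avoids its zero set. There are
countably many $Q$.
\end{proof}

\paragraph{Analytic sets and transcendence.}
Let $Z$ be the common zero set of $N$ holomorphic functions on an open subset
of $\C^M$. We use two standard facts \cite{chirka}.
\begin{itemize}
\item[(F1)] $Z$ has dimension at least $M-N$ at each of its points.
\item[(F2)] The points near which $Z$ is a complex submanifold are dense in $Z$.
\end{itemize}
A \emph{patch} of $Z$ is a nonempty relatively open subset that is a complex
submanifold biholomorphic to a ball, possibly of dimension zero. Every
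nonempty relatively open subset of $Z$ contains a patch, and every patch has
codimension at most $N$. We also use the following case of
\cite[Theorem~3]{ax}.

\begin{ax}
Let $f_1,\dots,f_N$ be holomorphic functions on a ball, linearly independent
over $\Q$ modulo the constants, and let $\varrho$ be the generic rank of their
Jacobian. Then
\[
  \trdeg_\C\C(f_1,\dots,f_N,e^{f_1},\dots,e^{f_N})\ \ge\ N+\varrho .
\]
\end{ax}

\section{The Geometry of a Level Set}
\label{sec:theory}

The proof takes place inside the set of parameters that share the predictions
of a given local minimum. We begin with the monomial network, where the
mechanism is visible in a few lines. For the general case we then bound the
number of neurons that a set of small codimension can tie down, deduce that a
level set cannot force a linear relation among the features, and pass this
conclusion from one layer to the next.

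\subsection{The monomial network as a prototype}

Kam et al.\ \cite{kam} show that $\sum_{j=1}^m v_j(w_j\cdot x)^q$, with
$x\in\C^2$, reaches its whole expressible class when $m\ge q+1$. Their binomial
expansion also controls the landscape at that width.

\begin{proposition}[Monomial networks]
\label{prop:monomial}
If $m\ge q+1$, the monomial network has no spurious local minima on any
training set.
\end{proposition}

\begin{proof}
Take a local minimum with residual $\nu$, and put
$\varphi(w)=\sum_i\nu_i(w\cdot x_i)^q$. Stationarity in $v_j$ gives
$\varphi(w_j)=0$, both there and at all nearby points with the same
predictions. Fix $a\ne0$ and replace each $w_j$ by $w_j+t_ja$. By the binomial
theorem the network changes by $a\cdot x$ times a binary form of degree $q-1$,
so it is unchanged when $t\in\C^m$ satisfies $q$ polynomial equations. By (F1),
the solution $t=0$ is not isolated. Hence for some $j$ the polynomial
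$t_j\mapsto\varphi(w_j+t_ja)$ has infinitely many zeros, and its coefficient
$\varphi(a)$ of $t_j^q$ vanishes. Thus $\varphi\equiv0$, so
$\nu\cdot F(\theta')=0$ for all $\theta'$. Convexity of $\ell$ finishes the
proof.
\end{proof}

The argument shows that the level set is too large to satisfy
\eqref{eq:stationary} throughout. It spends one neuron on each equation,
however, and it has no layers above the one being moved. We need to use many
weights of each neuron, and to allow an arbitrary network on top.

\subsection{Counting characters}

A \emph{layer} consists of a matrix $X\in\C^{D\times n}$ with columns $x_i$,
fixed biases $b_1,\dots,b_m$, and \emph{heads} $G_1,\dots,G_n$. Each head is a
function of $h\in\C^m$ computed by a network of the form \eqref{eq:net} with
fixed parameters. A head may be affine, and different samples may have
different heads. The variable is the matrix $W\in\C^{m\times D}$ with rows
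$w_j$, ranging over the open set where no pole is met. Put
\[
  z_{ji}=w_j\cdot x_i+b_j,\qquad h_{ji}=\sigma(z_{ji}),\qquad H(W)=(h_{ji}),
\]
and let $h_i$ be the $i$th column of $H(W)$. A \emph{level set} of the layer is
a set of the form $\{W:G_i(h_i)=c_i\text{ for all }i\}$.

Let $\Phi$ be a complex submanifold of the domain, biholomorphic to a ball,
and let $K$ be its field of meromorphic functions. We regard all weights,
pre-activations and characters as elements of $K$. Let $E\subseteq K$ be the
field generated over $\C$ by the characters of the pre-activations
\emph{inside the heads}, with $G_i$ evaluated at $h_i$.

Set $\tau_{ji}=\sigma'(z_{ji})$, unless this function vanishes identically on
$\Phi$. In that case $z_{ji}$ is constant on $\Phi$, and we set $\tau_{ji}=1$.
In both cases $\tau_{ji}\in\C(\chi(z_{ji}))$, and
\begin{equation}
\label{eq:tau}
  \tau_{ji}\ne0,\qquad
  dh_{ji}=\tau_{ji}\,x_i\cdot dw_j\ \text{ on }T\Phi,\qquad
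  \chi(z_{ji})\text{ is algebraic over }\C(\tau_{ji}).
\end{equation}
We say that neuron $j$ is \emph{pinned} over a subfield $E'\subseteq K$ if
there are $\rho_1,\dots,\rho_n\in E'$, not all zero, with
\begin{equation}
\label{eq:pinned}
  \sum_{i=1}^n\rho_i\,\tau_{ji}\,x_i=0 .
\end{equation}
This is the form taken by a vanishing gradient with respect to $w_j$.

\begin{lemma}[The cost of a pinned neuron]
\label{lem:count}
Let $X$ be $k$-free and let $r_1,\dots,r_p\in K$. If $N$ neurons are pinned
over $E(r_1,\dots,r_p)$, then
\[
  kN\ \le\ \codim\Phi+p .
\]
\end{lemma}

\begin{proof}
Inside the rational vector space $K/\C$, let $V_0$ be the span of the
pre-activations in the heads. For $j=1,\dots,m$, let $V_j$ be the span of
$V_{j-1}$ and $z_{j1},\dots,z_{jn}$. Define
\[
  S_j=\Bigl\{a\in\Q^n:\sum_ia_iz_{ji}\in V_{j-1}\Bigr\},\qquad s_j=\dim S_j,
\]
so that $\dim V_m=\dim V_0+\sum_j(n-s_j)$. Define also the fields
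\[
  E_0=E(r_1,\dots,r_p),\qquad
  E_j=E_{j-1}\bigl(\chi(z_{j1}),\dots,\chi(z_{jn})\bigr).
\]
Every pre-activation in a head is an affine combination of activations, so it
lies in $E_m$. The field $E_m(W)$ therefore contains all pre-activations and
all characters. We bound its transcendence degree from both sides.

\emph{Lower bound.} Let $K_0$ be the field generated by the pre-activations
and their characters, and let $\varrho$ be the dimension of the $K$-span of
their differentials. Choose a basis of $V_m$ among the pre-activations and
multiply it by $\lambda$. Ax's theorem gives
$\trdeg_\C K_0\ge\dim V_m+\varrho$. The differentials of the entries of $W$
span a space of dimension $\dim\Phi$. An element algebraic over a subfield has
its differential in the span of the differentials of that subfield, so
adjoining $W$ raises the transcendence degree by at least $\dim\Phi-\varrho$.
Hence
\begin{equation}
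\label{eq:lower}
  \trdeg_\C E_m(W)\ \ge\ \dim V_m+\dim\Phi .
\end{equation}

\emph{Upper bound for the characters.} A rational linear relation among
pre-activations, modulo constants, gives a multiplicative relation among their
characters. Therefore
\[
  \trdeg_\C E_0\le\dim V_0+p,\qquad \trdeg_{E_{j-1}}E_j\le n-s_j .
\]
Suppose that $j$ is pinned. Since every set of at most $k$ columns of $X$ is
independent and no $\tau_{ji}$ is zero, more than $k$ of the $\rho_i$ in
\eqref{eq:pinned} are nonzero. Choose $k$ of these indices. Their columns are
independent, so \eqref{eq:pinned} expresses the corresponding $\tau_{ji}$ as
$E_0$-linear combinations of the other $n-k$. By \eqref{eq:tau},
$\trdeg_{E_{j-1}}E_j\le n-k$. For a pinned neuron we thus have the better bound
\[
  \trdeg_{E_{j-1}}E_j\ \le\ n-s_j-\max(k-s_j,0).
\]

\emph{Upper bound for the weights.} Adjoin $w_1,\dots,w_m$ to $E_m$ in this
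order. For $a\in S_j$, the function $w_j\cdot Xa$ is a constant plus a rational
combination of pre-activations of the heads and of neurons $1,\dots,j-1$. It
therefore lies in $E_m(w_1,\dots,w_{j-1})$. By \eqref{eq:free}, adjoining $w_j$
raises the transcendence degree by at most $D-\min(s_j,k)$.

For a pinned neuron the two savings add up to
$\max(k-s_j,0)+\min(s_j,k)=k$. Summing all the bounds gives
\[
  \trdeg_\C E_m(W)\ \le\ \dim V_m+p+mD-kN .
\]
Comparison with \eqref{eq:lower} proves the lemma, since
$\codim\Phi=mD-\dim\Phi$.
\end{proof}

The size of the heads has cancelled from the count. They may contain far more
characters than the layer has weights, but their contribution $\dim V_0$
appears on both sides. Back-propagated signals lie in $E$, so they can be used
as coefficients in \eqref{eq:pinned} at no cost. This is why our constants do
not depend on the depth.

\subsection{Why a level set cannot force a relation}

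A level set may be badly singular. A sample can sit at a critical point of its
head, or the head can ignore most neurons on that sample. The next proof first
replaces each output constraint by one that records exactly which neurons it
involves. It then removes pinned neurons until the remaining constraints are
independent.

\begin{proposition}[No forced relation]
\label{prop:key}
Suppose that $X$ is $k$-free and $(m-1)k>2n$. For every nonzero $\nu\in\C^n$,
the points with $H(W)\nu\ne0$ are dense in every level set of the layer.
\end{proposition}

\begin{proof}
Otherwise there is a patch $\Phi$ of a level set $\{G_i(h_i)=c_i\}$ on which
$H(W)\nu=0$. Its codimension is at most $n$. We shall find
$r_1,\dots,r_n\in K$ such that at least $m-1$ neurons are pinned over
$E(r_1,\dots,r_n)$. Lemma~\ref{lem:count} then gives $(m-1)k\le2n$, a
contradiction.

\emph{Step 1: one constraint for each sample.} Let $B_i$ be the algebra of
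functions of $h$ generated by the constants and the functions
$\sigma^{(t)}(u(h))$, where $t\ge0$ and $u$ is a pre-activation of $G_i$. Let
$A_i$ be the vector space spanned by $B_i$ and the affine functions of $h$.
Then $G_i\in A_i$, and by the chain rule each partial derivative $\partial_j$
maps $A_i$ into $B_i$. Define
\[
  N_i=\{g\in A_i: g(h_i)=0\text{ on }\Phi\},\qquad
  J_i=\{j:\partial_jN_i\not\subseteq N_i\}.
\]
A complex vector space is not a finite union of proper subspaces, so there is
$g_i\in N_i$ with $\partial_jg_i\notin N_i$ for all $j\in J_i$. Put
$\gamma_{ji}=(\partial_jg_i)(h_i)$. Then $\gamma_{ji}\in E$, and
$\gamma_{ji}\ne0$ exactly when $j\in J_i$. Differentiating $g_i(h_i)=0$ along
$\Phi$ shows that the covector
\[
  \eta_i=\sum_{j=1}^m\gamma_{ji}\,\tau_{ji}\,x_i\cdot dw_j
\]
on $\C^{m\times D}$ annihilates $T\Phi$. For a set $U$ of neurons, write
$\eta_i|_U$ for the sum over $j\in U$, and put
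$I(U)=\{i:J_i\cap U\ne\emptyset\}$.

\emph{Step 2: removing dependent constraints.} Start with $U=\{1,\dots,m\}$.
If the covectors $\eta_i|_U$, $i\in I(U)$, are linearly dependent over $K$,
choose a relation
\[
  \sum_{i\in T}r_i\,\eta_i|_U=0,\qquad
  \emptyset\ne T\subseteq I(U),\qquad r_i\in K\setminus\{0\}.
\]
Every neuron $j$ in the nonempty set $U\cap\bigcup_{i\in T}J_i$ is pinned by
this relation, with $\rho_i=r_i\gamma_{ji}$ for $i\in T$ and $\rho_i=0$
otherwise. Remove these neurons from $U$ and repeat. After the removal no
sample of $T$ belongs to $I(U)$, so each $r_i$ is assigned at most once. When
the process stops, all neurons outside $U$ are pinned, the covectors
$\eta_i|_U$ with $i\in I(U)$ are independent, and no $r_i$ with $i\in I(U)$ has
been assigned.

\emph{Step 3: the remaining constraints describe the tangent space.} Let
$i\notin I(U)$. Then $N_i$ is stable under $\partial_j$ for every $j\in U$, and
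it contains $G_i-c_i$. For $W\in\Phi$, all derivatives of $G_i-c_i$ in the
coordinates of $U$ therefore vanish at $h_i$. By analyticity, a small change
in the rows $w_j$, $j\in U$, leaves the output on sample $i$ unchanged.

Fix $W\in\Phi$ and vary only these rows. To stay in the level set we need only
impose the $|I(U)|$ equations belonging to $I(U)$, and near $W$ the level set
coincides with $\Phi$. Let $\pi$ be the projection of $\Phi$ onto the rows
outside $U$. By (F1), the fibre of $\pi$ through $W$ has dimension at least
$|U|D-|I(U)|$ at $W$. By the implicit function theorem, this fibre is locally
contained in a manifold of dimension $\dim\ker d\pi$. Hence
\[
  \dim\bigl(T_W\Phi\cap\C^{U\times D}\bigr)=\dim\ker d\pi\ \ge\ |U|D-|I(U)| .
\]
On a dense open subset of $\Phi$, the $|I(U)|$ covectors $\eta_i|_U$ are
pointwise independent, so this space is exactly their common kernel.
Consequently, if a covector with coefficients in $K$ annihilates $T\Phi$, its
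restriction to $U$ is a $K$-linear combination of the $\eta_i|_U$,
$i\in I(U)$.

\emph{Step 4: the relation pins the remaining neurons.} Fix $i_0$ with
$\nu_{i_0}\ne0$. Choose nonzero constants $\alpha_1,\dots,\alpha_m$ such that
\begin{equation}
\label{eq:alpha}
  \alpha_j/\alpha_{j'}\ne\gamma_{ji_0}/\gamma_{j'i_0}\ \text{ in }K
  \qquad\text{for all distinct }j,j'\in J_{i_0}.
\end{equation}
This excludes only finitely many hyperplanes. Differentiating
$\alpha\cdot H(W)\nu=0$ shows that
$\omega=\sum_{j,i}\alpha_j\nu_i\tau_{ji}\,x_i\cdot dw_j$ annihilates $T\Phi$.
By Step~3,
\[
  \omega|_U=\sum_{i\in I(U)}r_i\,\eta_i|_U
\]
for some $r_i\in K$. Set any $r_i$ that is still unassigned to zero. Since
$\gamma_{ji}=0$ for $j\in U$ and $i\notin I(U)$, we obtain
\[
  \sum_{i=1}^n(\alpha_j\nu_i-r_i\gamma_{ji})\,\tau_{ji}\,x_i=0
  \qquad\text{for every }j\in U .
\]
Thus $j\in U$ is pinned unless all these coefficients vanish, which requires
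$r_{i_0}\gamma_{ji_0}=\alpha_j\nu_{i_0}\ne0$. By \eqref{eq:alpha}, that can
happen for at most one $j$. At least $m-1$ neurons are therefore pinned over
$E(r_1,\dots,r_n)$, as required.
\end{proof}

\subsection{Beyond the first layer: learned encodings can be made free}

The inputs of the first layer are generic by assumption. The inputs of a later
layer are learned, and at a local minimum they need not be generic at all.
Proposition~\ref{prop:key} lets us repair them without changing a prediction.

\begin{lemma}[Propagation of freeness]
\label{lem:propagate}
Suppose that $X$ is $k$-free, $k'\ge1$, and $(m-k')k>2n$. Then the points at
which $H(W)$ is $k'$-free are dense in every level set of the layer.
\end{lemma}

\begin{proof}
Let $\Phi$ be a patch of a level set. For each $Q\in\Q^{n\times s}$ of rank
$s\le k'$, the points where $H(W)Q$ has rank below $s$ form an analytic subset
of $\Phi$. There are countably many $Q$, so by Baire's theorem it suffices to
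show that each of these subsets is proper.

Suppose that one of them is all of $\Phi$. Choose $W^*\in\Phi$ at which the
rank of $H(W)Q$ is largest, and let $B$ index a basis of the rows of
$H(W^*)Q$. Then $|B|<s\le k'$, so there is a nonzero $a\in\C^s$ with
$H(W^*)Qa=0$. Put $\nu=Qa\ne0$. If $W\in\Phi$ agrees with $W^*$ in the rows of
$B$, then by maximality those rows still span the row space of $H(W)Q$, and so
$H(W)\nu=0$.

Now freeze the neurons in $B$ at their values in $W^*$, and absorb their
contributions into the biases of the heads. This gives a layer with at least
$m-k'+1$ neurons. Its features annihilate $\nu$ on a neighbourhood of $W^*$ in
its level set, contradicting Proposition~\ref{prop:key}.
\end{proof}

\subsection{Every local minimum is global}

\begin{theorem}[Benign landscape at any depth]
\label{thm:main}
Suppose that $X$ is $k_0$-free and that there are positive integers
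$k_1,\dots,k_L$ with
\begin{equation}
\label{eq:widths}
  (m_l-k_l)\,k_{l-1}>2n\qquad(l=1,\dots,L).
\end{equation}
If $F(\theta)$ does not minimise $\ell$ on $\C^n$, then every neighbourhood of
$\theta$ contains a point with the same predictions and a nonzero gradient. In
particular, every local minimum is global, and for the squared loss every
local minimum has loss zero.
\end{theorem}

\begin{proof}
The residual $\nu$ at $\theta$ is nonzero. Fix an open neighbourhood of
$\theta$. All the following changes are made inside it, and none of them alters
$F$. For $l=1,\dots,L-1$ in turn, regard layer $l$ as a layer with the
$k_{l-1}$-free input matrix $H_{l-1}$, every head being the rest of the
network. By Lemma~\ref{lem:propagate}, we can change $W_l$ so that $H_l$
becomes $k_l$-free. Finally $(m_L-1)k_{L-1}>2n$, so by
Proposition~\ref{prop:key} we can change $W_L$ so that $H_L\nu\ne0$. At the
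resulting point \eqref{eq:stationary} fails. This is impossible if $\theta$ is
a local minimum, since all nearby points with the same predictions would then
be local minima too.
\end{proof}

\begin{corollary}[A constant number of weights per sample]
\label{cor:main}
Let the inputs be as in Lemma~\ref{lem:random}. Almost surely, and
simultaneously for all differentiable convex losses, there are no spurious
local minima under either of the following conditions:
\begin{enumerate}
\item[(a)] $m_l\ge2$ and $m_l(m_{l-1}-1)>8n$ for $l=1,\dots,L$;
\item[(b)] $d>\sqrt{2n}$ and $m_l\ge\sqrt{8n}+2$ for $l=1,\dots,L$.
\end{enumerate}
\end{corollary}

\begin{proof}
Almost surely $X$ is $d$-free, so we may take $k_0=d$. For (a), take
$k_l=\lfloor m_l/2\rfloor$ when $l\ge1$. Then $m_l-k_l\ge m_l/2$ and
$k_{l-1}\ge(m_{l-1}-1)/2$, which gives \eqref{eq:widths}. For (b), take
$k_l=\lfloor\sqrt{2n}\rfloor+1$ when $l\ge1$. Both factors in
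\eqref{eq:widths} then exceed $\sqrt{2n}$.
\end{proof}

Condition (a) can be met with $O(n)$ parameters per layer whenever
$2\le d\le n$: let the widths alternate between $\lfloor16n/d\rfloor+2$ and
$d$. The ingredient that fails over $\R$ is (F1). One real equation, such as
$t_1^2+\dots+t_m^2=0$, can remove any number of dimensions, so a real level set
can be trapped among degenerate parameters. For inputs and widths satisfying
Theorem~\ref{thm:main}, every spurious minimum of the real squared loss ceases
to be a local minimum once the weights are allowed imaginary parts.

\section{The Location of the Threshold}
\label{sec:threshold}

Three further results place Theorem~\ref{thm:main} on the capacity scale. The
first shows that the zero-loss minima it refers to exist. The second shows
that its parameter count has the right order, and the third identifies the
leading constant for shallow networks.

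\subsection{Every label vector can be fitted}

\begin{proposition}[Surjectivity]
\label{prop:onto}
Under the hypotheses of Theorem~\ref{thm:main} on $X$ and the widths,
$F(\Theta)=\C^n$.
\end{proposition}

\begin{proof}
Use Lemma~\ref{lem:propagate} to choose the lower layers so that $H_{L-1}$ is
$k_{L-1}$-free, and call its columns $x_i$. Put $m=\lfloor m_L/2\rfloor$, so
that $mk_{L-1}>n$. Consider a layer of $m$ neurons whose head adds its inputs,
and let $\Phi$ be an open ball in its domain. No $x_i$ is zero, so
$\tau_{ji}=\sigma'(z_{ji})$. If the Jacobian of the $n$ outputs had rank below
$n$ throughout $\Phi$, some nonzero $r\in K^n$ would satisfy
$\sum_ir_i\tau_{ji}x_i=0$ for every $j$. Lemma~\ref{lem:count} would then give
$mk_{L-1}\le n$. Hence the rank is $n$ at some point.

Place two copies of these $m$ neurons in layer $L$, with output weights $1$ and
$-1$ respectively. Give any remaining neuron output weight zero, and set
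$c=0$. At this point $F=0$ and $dF$ is surjective, so the image of $F$ contains
a neighbourhood of zero. Rescaling $(v,c)$ gives all of $\C^n$.
\end{proof}

\subsection{Fewer than $n$ parameters are not enough}

\begin{theorem}[Spurious minima below the parameter count]
\label{thm:lower}
Suppose that $X$ is real and $1$-free, and that the network has fewer than $n$
complex parameters. Then for some $y\in\C^n$ the loss $\|F(\theta)-y\|^2$ has a
spurious local minimum.
\end{theorem}

\begin{proof}
Let $\kappa_i$ be the derivative of $F_i$ with respect to the bias of the first
neuron of the first layer. The open set on which all $\kappa_i$ are nonzero is
nonempty. To see this, take $(W_l)_{11}=1$ for $l\ge2$, $v_1=1$, and all other
weights zero, and choose the biases so that every pre-activation is a regular
point of $\sigma$ with $\sigma'\ne0$.

Choose $\theta$ in this open set at which $dF$ has maximal rank. By the
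constant rank theorem, $F$ maps a neighbourhood of $\theta$ onto a complex
submanifold of $\C^n$ of positive codimension. Let $\xi$ be a unit vector
orthogonal to that submanifold at $F(\theta)$, for the Hermitian product.
Choose $i$ with $\xi_i\ne0$, and multiply $\xi$ by a phase so that
$\iu\kappa_i\overline{\xi_i}/\lambda>0$. Put $y=F(\theta)+\varepsilon\xi$. The
loss of a prediction vector $F(\theta)+\Delta$ is
\begin{equation}
\label{eq:expand}
  \varepsilon^2-2\varepsilon\re(\overline\xi\cdot\Delta)+\|\Delta\|^2 .
\end{equation}
For parameters near $\theta$ we have $|\overline\xi\cdot\Delta|\le C\|\Delta\|^2$,
with $C>0$ independent of $\varepsilon$. Thus $\theta$ is a local minimum, of
loss $\varepsilon^2$, when $0<\varepsilon\le1/(2C)$.

Suppose we could multiply the character of the first neuron by $e^{\iu t}$ on
sample $i$ alone. This would give $\Delta_i=\iu\kappa_it/\lambda+O(t^2)$ and
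leave the other predictions unchanged, so \eqref{eq:expand} would fall below
$\varepsilon^2$ for a small $t>0$. Fix such a $t$. Since the inputs satisfy no
rational linear relation, Kronecker's theorem says that the vectors
$(e^{\iu a\cdot x_1},\dots,e^{\iu a\cdot x_n})$, $a\in\R^d$, are dense in the
$n$-torus. Adding $\iu a/\lambda$ to the weights of the first neuron multiplies
its $n$ characters by exactly these numbers. The supposed change can therefore
be approximated arbitrarily well by actual parameters, and $\theta$ is not a
global minimum.
\end{proof}

For fixed depth, $2\le d\le n$, and generic real inputs, the smallest
architecture that has no spurious local minima for any labels thus has
$\Theta(n)$ parameters.

\subsection{With one hidden layer the leading constant is one}

\begin{theorem}[Shallow networks]
\label{thm:shallow}
Let $L=1$, let $X$ be $d$-free, and suppose that $\sigma'$ has no zeros, as is
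the case for tanh and the sigmoid. If $m_1d>n$, there are no spurious local
minima.
\end{theorem}

\begin{proof}
Take a local minimum and suppose that its residual $\nu$ is nonzero. Vary only
$W_1$, and choose a patch $\Phi$ of the level set that consists of local
minima. We claim that
\[
  \sum_i\nu_i\,\sigma'(z_{ji})\,x_i=0\quad\text{on }\Phi,\text{ for every }j .
\]
If $v_j\ne0$, this is stationarity in $w_j$. If $v_j=0$, then $w_j$ can be
moved freely without changing the predictions. In that case
\eqref{eq:stationary} gives $\sum_i\nu_i\sigma(z_{ji})=0$ for all nearby $w_j$,
and differentiation proves the claim. All $m_1$ neurons are therefore pinned
over $E$. Lemma~\ref{lem:count} with $p=0$ gives $m_1d\le\codim\Phi\le n$, a
contradiction.
\end{proof}

Such a network has $m_1(d+2)+1$ parameters. On generic real inputs it
therefore has spurious local minima for some labels when $m_1<(n-1)/(d+2)$, and
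for no labels when $m_1>n/d$. The ratio of the two bounds tends to one as $n$
and $d$ grow.

\section{Related Work}
\label{sec:related}

Three bodies of work bear on these results: the landscape theory of real
networks, the study of complex weights, and the use of functional
transcendence.

\paragraph{Width and the real landscape.}
Yu and Chen \cite{yu} stated that a sigmoid network with one neuron per sample
has no spurious local minima, and Ding, Li and Sun \cite{ding} refuted this.
Their counterexamples apply to generic inputs with $d(d+3)/2<n$, at any depth,
whenever the last hidden layer has at least two neurons. What survives at
width $n$ is the absence of spurious valleys or basins
\cite{venturi,nguyen,li}. Moving through parameters with equal predictions to
improve the rank of the features is a standard step in this literature
\cite{venturi,nguyen}; see also \cite{kawaguchi}. We borrow that step. At our
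widths the features cannot have rank $n$, and freeness replaces full rank.

Results at the scale of the parameter count restrict the points or the models
they consider. Soudry and Carmon \cite{soudry} treat differentiable local
minima of piecewise linear networks with dropout-like noise, and in the deep
case they take the lower weights to be generic. Soltanolkotabi, Javanmard and
Lee \cite{sjl} obtain a global result for shallow quadratic networks with
fixed output weights. Bombari, Amani and Mondelli \cite{bombari} control the
tangent kernel of deep networks of width roughly $\sqrt n$ near a random
initialisation. Theorem~\ref{thm:main} works at that width on the entire
parameter space, at the price of complex weights. The doubling argument in
Proposition~\ref{prop:onto} is the one used by Madden and Thrampoulidis
\cite{madden} for memory capacity.

\paragraph{Complex weights.}
Andoni et al.\ \cite{andoni} showed that random complex perturbations allow
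large networks learning polynomials to escape local minima. Nitta \cite{nitta}
studied the critical points that a complex network inherits from a smaller one,
and found that most are saddles. The closest result to ours is Liu's theorem
\cite{liu}, whose proof is a second-order computation specific to one
quadratic layer. Kam et al.\ \cite{kam} characterise the expressible class of
the monomial network and report that it predicts the outcome of $584$ of $585$
training runs, but they do not analyse local minima. Our work shares with theirs
the appearance of characters, the use of weight-independent dimension counts,
and the attention to rank when the encoding is learned.
Proposition~\ref{prop:monomial} shows that their fixed-encoding experiments had
no spurious minima to encounter.

\paragraph{Functional transcendence.}
Using Ax's theorem to attribute an unexpectedly large intersection to rational
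linear relations is a familiar technique in the model theory of exponentiation
\cite{zilber,kirby}, and the count in Lemma~\ref{lem:count} belongs to that
tradition. Marcotte and Bruna \cite{marcotte} have used the theorem in a study
of interpolation by self-attention networks. The additional ingredients here
are the cancellation of the upper layers from the count, the removal procedure
that handles singular level sets with only $n$ multipliers, and the
propagation of freeness through the network.

\section{Discussion}
\label{sec:discussion}

For the networks studied here, the two notions of size with which we began
agree up to a constant at fixed depth. A number of parameters proportional to
$n$ is necessary for a benign landscape. When those parameters are spread so
that every hidden layer has its share, they also suffice to fit any labels and
to remove every spurious local minimum.

The absence of spurious minima is not a convergence theorem. Gradient descent
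could still slow down at a degenerate saddle, approach a pole, or leave every
bounded set. Theorem~\ref{thm:main} finds a nonzero gradient arbitrarily close
to every non-optimal point, but gives no lower bound on its size.

The hypotheses also have limits. We treat scalar outputs and losses that
depend only on the predictions, so weight decay is not covered. The activation
must be rational in a character, which excludes SiLU and GELU. Structured
inputs, including a grid of roots of unity, need not be free, although an
arbitrarily small Gaussian perturbation makes them so. On the negative side,
Theorem~\ref{thm:lower} uses complex labels and bounds only the total number
of parameters.

That last point leaves a factor of order $L$ between our two bounds, and we do
not know whether every layer must contain on the order of $n$ weights. The
other natural next step is a quantitative form of Lemma~\ref{lem:count}, in
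which approximately pinned neurons also have a cost. Such an estimate would be
the first step from the geometry described here to a bound on training time.

\end{document}
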